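# A dimension-free decoupling inequality for symmetric statistics of Gaussian vectors and the robust wavelet estimation of the memory parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust wavelet estimators of the memory parameter of a Gaussian time series use the coefficients of each scale only through their unordered values. We ask how much the dependence between the coefficients can change the risk of such a statistic, or the probability of an arbitrarily rare event. Let $G$ be a centered Gaussian vector with unit variances whose covariance matrix has its spectrum in $[c,K]$, where $c>0$, and let $Z$ be a standard Gaussian vector. We prove that, for $0<a<c$ and $q>K$,
$$C^{-1}\big(\mathbb E\,T(Z)^a\big)^{1/a}\le \mathbb E\,T(G)\le C\big(\mathbb E\,T(Z)^q\big)^{1/q}$$
for every non-negative permutation invariant function $T$, with $C$ independent of the dimension. Inequalities with these exponents were known for products of functions of one coordinate. Neither range of exponents can be enlarged. We deduce a two-sided finite sample comparison between the law of any statistic of the unordered wavelet coefficients and its law under independence. This gives exponential inequalities and risk bounds for the estimators of Kouamo, Lévy-Leduc and Moulines.

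## 1. Introduction

The wavelet coefficients of a long-range dependent series are only weakly correlated, and bias corrections and confidence intervals are often computed as if they were independent; see [20]. In general, however, the correlations do not vanish at coarse scales. The joint law of a long run of coefficients is then nearly singular with respect to the product law. It is therefore unclear what a calculation made under independence says about the actual estimator, especially when the probability being calculated is small.

We work with the $M(d)$ processes of [17]. Let $X=\{X_k\}_{k\in\mathbb Z}$ be a real Gaussian process and let $\Delta$ be the difference operator. We assume that, for every integer $k\ge0$ with $k>d-1/2$, the process $\Delta^kX$ is centered and stationary with spectral density
$$|1-e^{-i\lambda}|^{2(k-d)}f^*(\lambda),\qquad\lambda\in(-\pi,\pi).$$
The real number $d$ is the memory parameter. The function $f^*$ belongs to the class $\mathcal H(\beta,L)$, $0<\beta\le2$, of even non-negative functions such that $f^*(0)>0$ and $|f^*(\lambda)-f^*(0)|\le Lf^*(0)|\lambda|^\beta$.

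The estimator of Abry and Veitch [1] regresses the logarithm of the empirical variance of the wavelet coefficients on the scale index. Its mean square error is bounded in [17]. Kouamo, Lévy-Leduc and Moulines [14] used instead the median absolute deviation and the scale estimator of Rousseeuw and Croux [19], and proved central limit theorems. Their argument combines the Hadamard differentiability of each functional with a limit theorem for Gaussian arrays having uniformly bounded spectral densities. Related limit theorems for quantiles and trimmed means are given in [7].

All these estimators are unchanged when the coefficients of a scale are permuted. This suggests the following question. *Are permutation invariance and bounds on the spectrum enough to control the tails and the risk of a statistic by their values under independence, for every sample size and without any regularity of the statistic?*

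For products $\prod_iu_i(G_i)$, comparisons of this kind are classical. They include Nelson's hypercontractivity [18], its reverse form [3], the Brascamp–Lieb inequality [4] and the decoupling inequality of Klein, Landau and Shucker [13]; see also [21]. Chen, Dafnis and Paouris [5] showed that the best common exponents for products are the extreme eigenvalues of the correlation matrix. Medians and $U$-quantiles are not covered by these results. For arbitrary functions, the constant must grow exponentially with the dimension.

In a different context, random permutations are known to keep certain $\chi^2$ divergences bounded. Bai and Hsing [2] and Jiao, Wu and Xu [12] prove this for i.i.d. pairs whose matching has been lost. Han and Niles-Weed [11] and Liang and Han [15] prove it for permuted independent observations, with dimension-free bounds in the Gaussian location model when the means are bounded. These are second moment calculations based on independence.

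We answer the question positively. The range of exponents known for products remains valid, apart from its endpoints, for all symmetric functions, with a constant that does not depend on the dimension. The proof bounds each symmetrized Hermite polynomial by an average of products, at a cost that is subexponential in the degree and independent of the number of variables. The idea of dominating a symmetric object by a mixture of products comes from de Finetti reductions such as [6], where the cost is polynomial in the sample size. Estimates of elementary symmetric polynomials play a comparable role in [11]. We reach the sharp exponent through a Hardy–Littlewood coefficient estimate [9, Chapter 6] and an iteration of the Ornstein–Uhlenbeck semigroup.

Section 2 describes the wavelet coefficients and the estimators. Section 3 states the general inequality and its consequences for the estimation of $d$. The proofs occupy Section 4, and the auxiliary lemmas are collected in Section 5.

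## 2. Definition of the symmetric wavelet-based estimators

### 2.1. The wavelet coefficients

Let $\phi,\psi\in L^2(\mathbb R)$ be real. Write $\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$ and $\psi_{j,k}(t)=2^{-j/2}\psi(2^{-j}t-k)$. Our assumptions are the following.

- **(W-1)** For some integer $T_0\ge1$, $\phi$ is supported in $[-T_0,0]$ and $\psi$ in $[0,T_0]$. Moreover $\int\phi=\int\psi^2=1$.
- **(W-2)** $|\hat\psi(\xi)|(1+|\xi|)^\alpha$ is bounded for some $\alpha>1$.
- **(W-3)** $\int t^l\psi(t)\,dt=0$ for $0\le l<M$, where $M\ge1$.
- **(W-4)** $\sum_kk^l\phi(\cdot-k)$ is a polynomial of degree $l$ for $0\le l<M$.
- **(W-5)** The family $\{\psi_{j,k}\}$ is orthonormal.

The first four are the assumptions of [14, 17]. Daubechies wavelets with $M\ge2$ satisfy all five. As in [14], we suppose that
$$(1+\beta)/2-\alpha<d\le M.\tag{1}$$

The wavelet coefficients are $W_{j,k}=\int\sum_lX_l\,\phi(t-l)\,\psi_{j,k}(t)\,dt$. They are centered and jointly Gaussian, and $\sigma_j^2=\operatorname{Var}(W_{j,k})$ does not depend on $k$. The observations $X_1,\dots,X_n$ determine the coefficients with
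$$0\le k<n_j=\lfloor2^{-j}(n-T_0+1)-T_0+1\rfloor.$$

Fix $\ell\ge1$. We use the following result from [17, Corollary 1 and Theorem 1]. For $0\le u\le\min(j,\ell)$ and $0\le v<2^u$,
$$\operatorname{Cov}(W_{j,k},W_{j-u,2^uk'+v})=f^*(0)\,2^{2jd}\int_{-\pi}^{\pi}e^{i\lambda(k-k')}\big(D^{(v)}_u(\lambda)+\varepsilon^{(v)}_{j,u}(\lambda)\big)\,d\lambda,\tag{2}$$
where
$$D^{(v)}_u(\lambda)=2^{-u/2}\sum_{\xi\in\lambda+2\pi\mathbb Z}|\xi|^{-2d}e^{-iv2^{-u}\xi}\,\overline{\hat\psi(\xi)}\,\hat\psi(2^{-u}\xi),\qquad\sup_\lambda|\varepsilon^{(v)}_{j,u}(\lambda)|\le C2^{-\beta j}.$$
The constant $C$ depends only on $\phi,\psi,d,\beta,L$ and $\ell$.

Define a matrix $\Gamma$, indexed by $\{0,\dots,\ell\}\times\mathbb Z$, by
$$\Gamma_{(j,k),(j',k')}=\int_{\mathbb R}|\xi|^{-2d}\,\overline{\hat\psi_{j,k}(\xi)}\,\hat\psi_{j',k'}(\xi)\,d\xi.\tag{3}$$
Let $R_\infty$ be the associated correlation matrix, acting on square summable sequences, and let $c_\infty$ and $K_\infty$ be the bottom and the top of its spectrum. These two numbers depend only on $\psi$, $d$ and $\ell$. By Lemma 10 below, $0<c_\infty\le1\le K_\infty<\infty$. When $d=0$, we have $R_\infty=I$.

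### 2.2. Symmetric statistics and estimators of $d$

Let $\{1,\dots,N\}$ be partitioned into non-empty blocks $I_1,\dots,I_s$, and let $\mathfrak S$ be the group of permutations that preserve each block. A Borel function on $\mathbb R^N$, or a Borel subset of $\mathbb R^N$, is called *symmetric* if it is invariant under $\mathfrak S$. The case $s=1$ is ordinary permutation invariance. For the array
$$\mathbf W=(W_{j,k}:\ J_0\le j\le J_0+\ell,\ 0\le k<n_j),$$
the blocks are the $\ell+1$ scales.

A *scale estimator* is a sequence of permutation invariant Borel functions $S_\nu:\mathbb R^\nu\to[0,\infty)$ such that $S_\nu(tx)=tS_\nu(x)$ for $t>0$. Given weights satisfying $\sum_{i=0}^\ell w_i=0$ and $2\log(2)\sum_{i=0}^\ell iw_i=1$, set
$$\hat d_n=\sum_{j=J_0}^{J_0+\ell}w_{j-J_0}\log S^2_{n_j}(W_{j,0},\dots,W_{j,n_j-1}).\tag{4}$$
This is a symmetric function of $\mathbf W$. With $\Phi$ the standard Gaussian c.d.f., the three estimators of [14] correspond to
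$$S_\nu^{\rm CL}(x)=\Big(\frac1\nu\sum_ix_i^2\Big)^{1/2},\qquad S_\nu^{\rm MAD}(x)=\frac{\operatorname{med}_i|x_i|}{\Phi^{-1}(3/4)},\qquad S_\nu^{\rm CR}(x)=\frac{\{|x_i-x_k|\}_{(\lfloor\nu^2/4\rfloor)}}{\sqrt2\,\Phi^{-1}(5/8)}.$$
The last numerator is an order statistic of the $\nu^2$ pairwise distances.

## 3. Non-asymptotic properties of symmetric statistics

### 3.1. Decoupling inequality for Gaussian vectors

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$, with law $\gamma$. For $p>0$, put $\|T\|_p=(\mathbb E|T(Z)|^p)^{1/p}$. Let $G$ have law $\mathcal N(0,R)$, where $R$ is a correlation matrix. No stationarity or decay of correlations is assumed. The norm of a matrix is always its operator norm.

**Theorem 1.** *Let $0<a<c\le1\le K<q<\infty$. There is a constant $C$, depending only on $(a,c,K,q)$, with the following property. For every $N$, every partition into $s$ blocks, every correlation matrix satisfying $cI\le R\le KI$ and every symmetric $T\ge0$,*
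$$C^{-s}\,\|T\|_a\ \le\ \mathbb E\,T(G)\ \le\ C^s\,\|T\|_q.\tag{5}$$

The next statement shows that the exponents cannot be improved, and that the lower bound on $R$ cannot be dropped even from the upper inequality.

**Proposition 2.**

1. *Let $R\ne I$ be any non-singular correlation matrix. If the upper inequality in (5) holds for all symmetric $T\ge0$ with some finite constant, possibly depending on $R$, then $q>\|R\|$.*
2. *If $(1,\dots,1)$ is an eigenvector of $R$ with eigenvalue $c\in(0,1)$, the lower inequality fails for every $a\ge c$, whatever the constant.*
3. *There is a stationary Gaussian sequence whose correlation matrices are non-singular and bounded by $2I$, and for which the upper inequality with $s=1$ holds uniformly in $N$ for no finite $q$.*

When $R$ is close to the identity, the comparison can be made additive.

**Corollary 3.** *There is a universal constant $C$ such that, if $\|R-I\|\le1/2$ and $T\in L^2(\gamma)$ is symmetric,*
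$$|\mathbb E\,T(G)-\mathbb E\,T(Z)|\le C^s\,\|R-I\|\,\big(\operatorname{Var}T(Z)\big)^{1/2}.$$
*Moreover, for every correlation matrix $R$ and every symmetric set $A$,*
$$|\mathbb P(G\in A)-\mathbb P(Z\in A)|\le C^s\,\|R-I\|.\tag{6}$$

These three results are proved in Section 4.

**Remark 1.** The supremum of the left side of (6) over all Borel sets has the order of the Frobenius norm of $R-I$, truncated at one [8]. Forgetting the order of the coordinates thus replaces the Frobenius norm by the operator norm, which can be smaller by a factor $\sqrt N$.

**Remark 2.** Consider a centered stationary Gaussian sequence with unit variance whose spectral density $g$ is bounded away from zero, and suppose that $K=2\pi\operatorname{ess\,sup}g\in(1,\infty)$. The norms of its correlation matrices increase to $K$. Theorem 1 and Proposition 2 give a dichotomy for the Rényi divergence of order $p>1$ of the law of its order statistics from that of an i.i.d. sample. This divergence is bounded in $N$ if $p<K/(K-1)$, and it is infinite for large $N$ if $p>K/(K-1)$. When the time order is retained, it grows at least linearly in $N$ for every $p>1$.

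**Remark 3.** The upper exponent is optimal for each individual matrix. We claim optimality of the lower exponent only over the class $cI\le R\le KI$. For $c<1<K$ and $N$ large, this class contains an equicorrelation matrix to which Proposition 2(2) applies. The constant given by the proof is explicit, but too large for numerical calibration.

### 3.2. Deviation and risk bounds for the wavelet-based estimators

Let $\widetilde{\mathbf W}$ be an array with the same index set as $\mathbf W$ and with *independent* entries $\widetilde W_{j,k}\sim\mathcal N(0,\sigma_j^2)$.

**Theorem 4.** *Let $X$ be a Gaussian $M(d)$ process with $f^*\in\mathcal H(\beta,L)$, and assume (W-1)–(W-5) and (1). Let $0<a<c_\infty$ and $K_\infty<q<\infty$. There are constants $C$ and $J_*$, depending only on $\phi,\psi,d,\beta,L,\ell,a,q$, such that for all $J_0\ge J_*$, all $n$ with $n_{J_0+\ell}\ge1$ and all symmetric $T\ge0$,*
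$$C^{-1}\big(\mathbb E\,T(\widetilde{\mathbf W})^a\big)^{1/a}\le\mathbb E\,T(\mathbf W)\le C\big(\mathbb E\,T(\widetilde{\mathbf W})^q\big)^{1/q}.\tag{7}$$
*If $1\le q<K_\infty$, the upper inequality fails for every finite constant once $J_0$ and $n_{J_0+\ell}$ are large enough.*

**Remark 4.** If a symmetric test or confidence region has error probability $\eta$ under independence, its true error probability lies between $C^{-1}\eta^{1/a}$ and $C\eta^{1/q}$. This holds for all $\eta$, including exponentially small values. One may also take for $T$ a power of the absolute remainder in a Bahadur representation, or the indicator that this remainder exceeds a threshold. When $d=0$, (6) and Lemma 10 show that the true error probability is $\eta+O(2^{-\beta J_0})$, uniformly in $n$.

We now apply Theorem 4 to (4). The conditions on the scale estimator involve only an i.i.d. standard Gaussian sample $Z$ of size $\nu\ge\nu_0$.

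- **(S-1)** For some constant $B$, $\ \mathbb P(|\log S_\nu(Z)|>t)\le Be^{-\nu t^2/B}$ for all $t\in[0,1]$.
- **(S-2)** For each $p\ge1$, $\ \mathbb E|\log S_\nu(Z)|^p$ is bounded by a polynomial in $\nu$.

Lemma 11 shows that they hold with $\nu_0=5$ for CL, MAD and CR.

**Theorem 5.** *Let $X$, $\phi$ and $\psi$ be as in Theorem 4, and assume (S-1) and (S-2). There are constants $J_*$, $C$ and $C_p$, independent of $n$, $J_0$ and $f^*\in\mathcal H(\beta,L)$, such that for $J_0\ge J_*$ and $\nu=n_{J_0+\ell}\ge\nu_0$,*
$$\mathbb P\big(|\hat d_n-d|>C2^{-\beta J_0}+t\big)\le Ce^{-\nu t^2/C},\qquad0\le t\le1,\tag{8}$$
$$\big(\mathbb E|\hat d_n-d|^p\big)^{1/p}\le C_p\big(2^{-\beta J_0}+\nu^{-1/2}\big),\qquad p\ge1.\tag{9}$$

The proofs of Theorems 4 and 5 close Section 4.

**Remark 5.** If $2^{J_0}$ is of order $n^{1/(1+2\beta)}$, (9) gives the rate $n^{-\beta/(1+2\beta)}$ in every $L^p$. This is the optimal semi-parametric rate identified in [10]. If instead $n2^{-J_0}\to\infty$ and $n2^{-(1+2\beta)J_0}\to0$, all powers of $\sqrt{n2^{-J_0}}(\hat d_n-d)$ are uniformly integrable for large $n$. All moments therefore converge in the central limit theorem of [14], and the asymptotic relative efficiencies defined there are limits of ratios of mean square errors.

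## 4. Proofs

For $r\in[0,1]$, let $P_rF(y)=\mathbb EF(ry+\sqrt{1-r^2}Z)$. We use the same notation in dimension one. These operators preserve positivity, symmetry and integrals with respect to $\gamma$, and $P_rP_{r'}=P_{rr'}$.

We need two cases of [5, Theorem 1]. First, if $Y$ is a centered Gaussian vector with unit variances and covariance matrix at most $\kappa I$, then for Borel functions $u_i\ge0$,
$$\mathbb E\prod_{i=1}^Nu_i(Y_i)^{1/\kappa}\le\prod_{i=1}^N\big(\mathbb E\,u_i(Y_i)\big)^{1/\kappa}.\tag{10}$$
Second, if $a,a',\tau\in(0,1)$ and $(1-a)(1-a')\ge\tau^2$, then for Borel functions $F,T\ge0$,
$$\int F\,P_\tau T\,d\gamma\ge\|F\|_{a'}\,\|T\|_a.\tag{11}$$
This is Borell's reverse hypercontractivity [3].

Let $h_0=1,h_1,h_2,\dots$ be the Hermite polynomials, normalized to be orthonormal for $\mathcal N(0,1)$, and put $N_b=|I_b|$. A *type* is a family $m=(m_{b,p})_{1\le b\le s,\,p\ge0}$ of non-negative integers such that $\sum_pm_{b,p}=N_b$ for each $b$. We set
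$$|m|=\sum_{b,p}p\,m_{b,p},\qquad\mathcal E(m)=\{(b,p):p\ge1,\ m_{b,p}\ge1\}.$$
Let $O_m$ be the set of $(p_1,\dots,p_N)\in\mathbb N^N$ in which, for all $b$ and $p$, exactly $m_{b,p}$ indices $i\in I_b$ have $p_i=p$. The sets $O_m$ are the orbits of $\mathfrak S$. Hence the functions
$$e_m(x)=|O_m|^{-1/2}\sum_{(p_1,\dots,p_N)\in O_m}\ \prod_{i=1}^Nh_{p_i}(x_i)$$
form an orthonormal basis of the symmetric subspace of $L^2(\gamma)$. They satisfy $P_re_m=r^{|m|}e_m$.

For $r\in(0,1)$, define
$$\Psi_r=\sum_mr^{2|m|}e_m^2\ \ge1.$$
For fixed $y$, the law $\mathcal N(ry,(1-r^2)I)$ has a bounded density with respect to $\gamma$, so $F\mapsto P_rF(y)$ is continuous on $L^2(\gamma)$. Expanding a symmetric $F\in L^2(\gamma)$ in the basis $(e_m)$ and applying the Cauchy–Schwarz inequality, we get
$$|P_rF(y)|\le\Psi_r(y)^{1/2}\,\|F\|_2,\qquad y\in\mathbb R^N.\tag{12}$$

Theorem 1 rests on two propositions. The first bounds $\Psi_r$ under a dependent law, uniformly in $N$. The second improves the exponent in (12). For $t\in(0,1)$, put
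$$\Xi(t)=\prod_{p\ge1}\Big(1+61\sum_{k\ge1}k^{3/2}t^{pk}\Big).$$
This product is finite because $\sum_kk^{3/2}t^k/(1-t^k)<\infty$.

**Proposition 6.** *Let $Y$ be a centered Gaussian vector with unit variances and covariance matrix at most $\kappa I$, where $\kappa\ge1$. For all $r\in(0,1)$ and $\rho\in[0,1]$,*
$$\mathbb E\big[(P_\rho\Psi_r)(Y)^{1/\kappa}\big]\le\Xi(r^{2/\kappa})^s.$$

*Proof of Proposition 6.* We first show that, for every type $m$,
$$\mathbb E\big[(P_\rho e_m^2)(Y)^{1/\kappa}\big]\le\prod_{(b,p)\in\mathcal E(m)}61\,m_{b,p}^{3/2}.\tag{13}$$
Here $P_\rho e_m^2$ means $P_\rho(e_m^2)$. If $|m|=0$, both sides equal one. Otherwise, for $z\in\mathbb C^{\mathcal E(m)}$, set
$$g_{b,z}=\sqrt{\frac{m_{b,0}}{N_b}}+\sum_{p:\,(b,p)\in\mathcal E(m)}\sqrt{\frac{m_{b,p}}{N_b}}\;z_{b,p}\,h_p,\qquad\Pi(z,x)=\prod_{b=1}^s\prod_{i\in I_b}g_{b,z}(x_i).$$
In the expansion of $\Pi(z,x)$, the coefficient of $\prod_{\mathcal E(m)}z_{b,p}^{m_{b,p}}$ is $\varpi_m^{1/2}e_m(x)$, where, with $0^0=1$,
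$$\varpi_m=|O_m|\prod_{b=1}^s\prod_{p\ge0}\Big(\frac{m_{b,p}}{N_b}\Big)^{m_{b,p}}.\tag{14}$$

Fix $y\in\mathbb R^N$. The map
$$F(z)=\Pi\big(z,\rho y+\sqrt{1-\rho^2}\,Z\big)$$
is a polynomial in $z$ with values in the Hilbert space of square integrable complex random variables. Its coefficient at the monomial above has squared norm $\varpi_m\,(P_\rho e_m^2)(y)$. Since the coordinates of $Z$ are independent,
$$\mathbb E|F(z)|^2=\prod_b\prod_{i\in I_b}u_{b,z}(y_i),\qquad u_{b,z}=P_\rho\big(|g_{b,z}|^2\big).$$
Let $\mu$ be the uniform probability measure on the torus $\{|z_{b,p}|=1\text{ for all }(b,p)\in\mathcal E(m)\}$. Lemma 8 with $\theta=2/\kappa$ gives
$$\big(\varpi_m\,(P_\rho e_m^2)(y)\big)^{1/\kappa}\le\Big(\prod_{\mathcal E(m)}3e^2m_{b,p}\Big)\int\prod_b\prod_{i\in I_b}u_{b,z}(y_i)^{1/\kappa}\,\mu(dz).\tag{15}$$

For $z$ on the torus, the orthonormality of the $h_p$ yields
$$\mathbb E\,u_{b,z}(Y_i)=\mathbb E|g_{b,z}(Z_1)|^2=\sum_{p\ge0}\frac{m_{b,p}}{N_b}=1.$$
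Take $y=Y$ in (15). By Fubini's theorem and (10), the expectation of the integral is at most one. By Lemma 9 and $\kappa\ge1$, we also have $\varpi_m^{-1/\kappa}\le\prod_{\mathcal E(m)}e\sqrt{m_{b,p}}$. Since $3e^3<61$, (13) follows.

The function $x\mapsto x^{1/\kappa}$ is subadditive on $[0,\infty]$, so
$$\mathbb E\big[(P_\rho\Psi_r)(Y)^{1/\kappa}\big]\le\sum_m\ \prod_{(b,p)\in\mathcal E(m)}61\,m_{b,p}^{3/2}\,(r^{2/\kappa})^{p\,m_{b,p}}.$$
A type is determined by its entries with $p\ge1$. Letting these entries range over all finitely supported families of non-negative integers bounds the sum by $\Xi(r^{2/\kappa})^s$. ∎

**Proposition 7.** *Let $A$ be a symmetric set with $\gamma(A)>0$, and let $r\in(0,1)$. For every integer $k\ge1$, at every point of $\mathbb R^N$,*
$$(P_{r^k}\mathbf 1_A)^{1+1/k}\le4^{k-1}\gamma(A)\sum_{j=0}^{k-1}P_{r^j}\Psi_r.\tag{16}$$

*Proof of Proposition 7.* Write $F_k=P_{r^k}\mathbf 1_A$, and let $V_k$ be the right side of (16). The case $k=1$ is (12).

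Suppose that (16) holds for $k$. For every $t>0$,
$$F_k\le\min(F_k,t)+t^{-1/k}F_k^{1+1/k}\le\min(F_k,t)+t^{-1/k}V_k.$$
The function $\min(F_k,t)$ is symmetric, and
$$\|\min(F_k,t)\|_2^2\le t\int F_k\,d\gamma=t\,\gamma(A).$$
Fix $y$ and put
$$v=\tfrac14V_{k+1}(y)=4^{k-1}\gamma(A)\Psi_r(y)+P_rV_k(y)>0.$$
We may assume that $v$ is finite. Applying $P_r$ to the bound on $F_k$ and using (12), we obtain
$$F_{k+1}(y)\le\big(t\,\gamma(A)\Psi_r(y)\big)^{1/2}+t^{-1/k}P_rV_k(y)\le(tv)^{1/2}+t^{-1/k}v.$$
The choice $t=v^{k/(k+2)}$ gives $F_{k+1}(y)\le2v^{(k+1)/(k+2)}$. Hence $F_{k+1}(y)^{1+1/(k+1)}\le4v=V_{k+1}(y)$. ∎

Two further observations will be used. For $\tau\in(0,1]$, put $R_\tau=I+\tau^{-2}(R-I)$. This matrix has unit diagonal, and $cI\le R\le KI$ implies
$$\frac{c-(1-\tau^2)}{\tau^2}\,I\le R_\tau\le\frac K{\tau^2}\,I.\tag{17}$$
If $R_\tau$ is positive definite and $Y\sim\mathcal N(0,R_\tau)$ is independent of $Z$, then $\tau Y+\sqrt{1-\tau^2}Z$ has covariance matrix $R$. Therefore
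$$\mathbb E\,T(G)=\mathbb E\,(P_\tau T)(Y).\tag{18}$$

Next, for non-singular $R$, let $\Lambda_R$ be the average over $\mathfrak S$ of the density of $\mathcal N(0,R)$ with respect to $\gamma$. Then $\mathbb ET(G)=\int T\Lambda_R\,d\gamma$ for symmetric $T$. For $q>1$ and $q'=q/(q-1)$,
$$\sup\big\{\mathbb E\,T(G):\ T\ge0\text{ symmetric},\ \|T\|_q\le1\big\}=\|\Lambda_R\|_{q'}.\tag{19}$$
One inequality is Hölder's. For the other, take $T$ proportional to $\min(\Lambda_R,t)^{q'-1}$ and let $t\to\infty$.

*Proof of Theorem 1.*

**1) The upper inequality.** Choose $\kappa\in(K,q)$ and an integer $k\ge1$ with $1+1/k\le\kappa$. Then choose $r\in(0,1)$ so close to one that $\tau=r^k$ satisfies $1-\tau^2<c$ and $K/\tau^2\le\kappa$. These choices depend only on $(c,K,q)$. By (17), $R_\tau$ is positive definite and $R_\tau\le\kappa I$. Let $Y\sim\mathcal N(0,R_\tau)$.

Let $A$ be symmetric with $\gamma(A)>0$. Since $0\le P_\tau\mathbf 1_A\le1$, Proposition 7 gives
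$$(P_\tau\mathbf 1_A)^\kappa\le(P_\tau\mathbf 1_A)^{1+1/k}\le4^k\gamma(A)\sum_{j<k}P_{r^j}\Psi_r.$$
Raise this to the power $1/\kappa$ and evaluate it at $Y$. Subadditivity, (18) and Proposition 6 yield
$$\mathbb P(G\in A)\le C_0\,\gamma(A)^{1/\kappa},\qquad C_0=k4^k\,\Xi(r^{2/\kappa})^s.\tag{20}$$
This also holds when $\gamma(A)=0$, because $R$ is non-singular.

Let $T\ge0$ be symmetric. The cases $\|T\|_q\in\{0,\infty\}$ are immediate, so assume that $\|T\|_q=1$. The sets $\{T>t\}$ are symmetric, and $\gamma(T>t)\le t^{-q}$. By (20),
$$\mathbb E\,T(G)\le1+C_0\int_1^\infty t^{-q/\kappa}\,dt=1+\frac{C_0\,\kappa}{q-\kappa}.$$
This is at most $C^s$ for a constant $C=C(c,K,q)$.

**2) The lower inequality.** Now choose $\tau\in(0,1)$ with $a<1-\tau^2<c$, and define $a'\in(0,1)$ by $(1-a)(1-a')=\tau^2$. By (17), the spectrum of $R_\tau$ lies in a compact subinterval of $(0,\infty)$ that depends only on $(a,c,K)$. Step 1 and (19) provide $p>1$ and $C_1$, depending only on these parameters, such that $\Lambda=\Lambda_{R_\tau}$ satisfies $\|\Lambda\|_p\le C_1^s$.

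Define $\vartheta\in(0,1)$ by $1=\vartheta/a'+(1-\vartheta)/p$. Hölder's inequality gives
$$1=\|\Lambda\|_1\le\|\Lambda\|_{a'}^\vartheta\,\|\Lambda\|_p^{1-\vartheta}.$$
Hence $\|\Lambda\|_{a'}\ge C_1^{-s(1-\vartheta)/\vartheta}$. Since $P_\tau T$ is symmetric, (18) and (11) give
$$\mathbb E\,T(G)=\int\Lambda\,P_\tau T\,d\gamma\ge C_1^{-s(1-\vartheta)/\vartheta}\,\|T\|_a.\qquad∎$$

*Proof of Proposition 2.*

1) Since $R\ne I$ has trace $N$, we have $\|R\|>1$. The quantity $\|T\|_q$ is non-decreasing in $q$, so it suffices to exclude $q=\|R\|$. If the inequality held, (19) would give $\Lambda_R\in L^{q'}(\gamma)$. The density of $\mathcal N(0,R)$ with respect to $\gamma$ is at most $N!\,\Lambda_R$, so it would also belong to $L^{q'}(\gamma)$. The corresponding Gaussian integral is finite only if $q'R^{-1}-(q'-1)I$ is positive definite. This means $\|R\|<q$, a contradiction.

2) It suffices to exclude $a=c$. Put $\xi(x)=N^{-1/2}\sum_ix_i$, so that $\xi(G)\sim\mathcal N(0,c)$. For $T=e^{\xi^2/(2c)}\mathbf 1_{\{0\le\xi\le t\}}$,
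$$\mathbb E\,T(G)=\frac t{\sqrt{2\pi c}},\qquad\|T\|_c=\Big(\frac t{\sqrt{2\pi}}\Big)^{1/c}.$$
The ratio of the first quantity to the second tends to zero as $t\to\infty$.

3) Take $G_i=(\zeta_i-\zeta_{i-1})/\sqrt2$, where the $\zeta_i$ are i.i.d. standard Gaussian. The spectral density is $(1-\cos\lambda)/(2\pi)$, so the correlation matrices are non-singular and at most $2I$. The sum $\sum_{i=1}^NG_i$ is standard Gaussian. For $A=\{|\sum_ix_i|\le1\}$, the probability $\mathbb P(G\in A)$ is thus a positive constant, whereas $\gamma(A)\to0$. ∎

*Proof of Corollary 3.* Let $\delta=\|R-I\|$. The case $\delta=0$ is trivial. If $0<\delta\le1/2$, take $\tau^2=2\delta$. The spectrum of $R_\tau$ then lies in $[1/2,3/2]$. Theorem 1 with $q=2$ and (19) give $\|\Lambda_{R_\tau}\|_2\le C_1^s$, with $C_1$ universal. By (18),
$$\mathbb E\,T(G)=\sum_m\tau^{|m|}\langle T,e_m\rangle\,\langle\Lambda_{R_\tau},e_m\rangle,$$
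where the inner products are those of $L^2(\gamma)$.

The term with $|m|=0$ is $\mathbb ET(Z)$. The terms with $|m|=1$ vanish, because $e_m$ is then linear and $\mathcal N(0,R_\tau)$ is centered. By the Cauchy–Schwarz inequality, the remaining sum is at most $2\delta C_1^s(\operatorname{Var}T(Z))^{1/2}$ in absolute value. This proves the first assertion, and (6) for $\delta\le1/2$. For $\delta>1/2$, (6) holds as soon as $C\ge2$. ∎

*Proof of Theorem 4.* Choose $c\in(a,c_\infty)$ and $K\in(K_\infty,q)$. Let $R^{(J_0)}$ be the correlation matrix of $(W_{J_0+j,k})_{0\le j\le\ell,\,k\in\mathbb Z}$. By Lemma 10, $cI\le R^{(J_0)}\le KI$ for $J_0\ge J_*$. The correlation matrix $R$ of $\mathbf W$ is a principal submatrix of $R^{(J_0)}$, so it satisfies the same bounds. Inequality (7) is Theorem 1 with $s=\ell+1$, applied to $G=(W_{j,k}/\sigma_j)$ and to the symmetric function $x\mapsto T((\sigma_jx_{j,k}))$.

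Suppose now that $1\le q<K_\infty$. There is a finitely supported unit vector $x$ with $x^\top R_\infty x>q$. The matrix $R_\infty$ is invariant under $(j,k)\mapsto(j,k+2^{\ell-j})$, so we may assume that $x$ is supported on indices with $k\ge0$. When $n_{J_0+\ell}$ is large, this support corresponds to observed coefficients. When $J_0$ is also large, Lemma 10 shows that $R$ is non-singular and that $\|R\|>q$. Proposition 2(1) concludes the proof. ∎

*Proof of Theorem 5.* By homogeneity, $\hat d_n=\sum_jw_{j-J_0}\log\sigma_j^2+U(\mathbf W)$, where
$$U(\mathbf W)=2\sum_{j=J_0}^{J_0+\ell}w_{j-J_0}\log S_{n_j}\big(W_{j,0}/\sigma_j,\dots,W_{j,n_j-1}/\sigma_j\big).$$
By (S-2), $U$ is finite outside a symmetric Lebesgue null set, on which we set it to zero. Formula (2) with $u=0$ gives
$$\sigma_j^2=f^*(0)\,\Gamma_{(0,0),(0,0)}\,2^{2jd}\big(1+O(2^{-\beta j})\big).$$
The constraints on the weights then show that $\sum_jw_{j-J_0}\log\sigma_j^2=d+O(2^{-\beta J_0})$.

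Put $\bar w=\max(1,2\sum_i|w_i|)$. Since $n_j\ge\nu$ at all the scales involved, (S-1) gives
$$\mathbb P\big(|U(\widetilde{\mathbf W})|>t\big)\le(\ell+1)B\,e^{-\nu t^2/(B\bar w^2)},\qquad0\le t\le1.$$
Applying (7) with $q=2K_\infty$ and $T=\mathbf 1_{\{|U|>t\}}$ proves (8).

For $p\ge1$ and $k\ge\nu_0$, (S-1), (S-2) and the Cauchy–Schwarz inequality give
$$\mathbb E|\log S_k(Z)|^p\le\int_0^1pt^{p-1}Be^{-kt^2/B}dt+\big(Be^{-k/B}\,\mathbb E|\log S_k(Z)|^{2p}\big)^{1/2}=O(k^{-p/2}).$$
Using this bound with $pq$ in place of $p$, we get $\mathbb E|U(\widetilde{\mathbf W})|^{pq}=O(\nu^{-pq/2})$. Applying (7) with $T=|U|^p$ proves (9). ∎

## 5. Technical lemmas

The first lemma is a crude form of the Hardy–Littlewood estimate for the coefficients of functions in Hardy spaces. What matters here is that it holds for exponents smaller than one.

**Lemma 8.** *Let $F(z)=\sum_kF_kz^k$ be a polynomial on $\mathbb C^D$ with coefficients in a complex Hilbert space, and let $\mu$ be the uniform probability measure on the unit torus. For $0<\theta\le2$ and $k=(k_1,\dots,k_D)$ with all $k_i\ge1$,*
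$$\|F_k\|^\theta\le\Big(\prod_{i=1}^D3e^2k_i\Big)\int\|F(z)\|^\theta\,\mu(dz).$$

*Proof of Lemma 8.* We may assume that $F_k\ne0$. Taking the inner product of $F$ with $F_k/\|F_k\|$ reduces the claim to scalar polynomials.

Let $D=1$ and $t=k/(k+1)$. The function $|F|^\theta$ is subharmonic. At points of modulus $t$, the Poisson kernel is at most $(1+t)/(1-t)=2k+1$. Hence
$$\max_{|z|=t}|F(z)|^\theta\le3k\int|F|^\theta d\mu.$$
Cauchy's estimate gives $|F_k|\le t^{-k}\max_{|z|=t}|F(z)|$, and $t^{-k}\le e$. This proves the case $D=1$.

For $D>1$, apply the induction hypothesis to the coefficient of $z_1^{k_1}$, which is a polynomial in $(z_2,\dots,z_D)$. Then apply the case $D=1$ in the variable $z_1$ under the integral. ∎

**Lemma 9.** *The number defined in (14) satisfies $\varpi_m^{-1}\le\prod_{(b,p)\in\mathcal E(m)}e\sqrt{m_{b,p}}$.*

*Proof of Lemma 9.* Put $\omega(k)=k!\,e^k/k^k$, with $\omega(0)=1$. This sequence is increasing, because $\omega(k+1)/\omega(k)=e\,(k/(k+1))^k>1$. Stirling's bound gives $\omega(k)\le e\sqrt k$ for $k\ge1$. Since $|O_m|=\prod_b\big(N_b!/\prod_pm_{b,p}!\big)$ and $\sum_pm_{b,p}=N_b$,
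$$\varpi_m^{-1}=\prod_b\frac{\omega(m_{b,0})}{\omega(N_b)}\ \prod_{(b,p)\in\mathcal E(m)}\omega(m_{b,p}).$$
Each factor of the first product is at most one. ∎

**Lemma 10.** *Under the assumptions of Theorem 4, $0<c_\infty\le1\le K_\infty<\infty$. Moreover, $\|R^{(J)}-R_\infty\|=O(2^{-\beta J})$ as $J\to\infty$, uniformly over $f^*\in\mathcal H(\beta,L)$.*

*Proof of Lemma 10.* Let $x=(x_{j,k})$ be real and finitely supported, with Euclidean norm $|x|$, and put $g=\sum_{j=0}^\ell\sum_kx_{j,k}\psi_{j,k}$. By (3) and (W-5),
$$x^\top\Gamma x=\int|\xi|^{-2d}|\hat g(\xi)|^2d\xi,\qquad\int|\hat g(\xi)|^2d\xi=2\pi|x|^2.$$
We have $\hat\psi_{j,k}(\xi)=2^{j/2}e^{-i2^jk\xi}\hat\psi(2^j\xi)$. For any weight $w\ge0$, the Cauchy–Schwarz inequality in $j$, periodization and Parseval's identity give
$$\int w\,|\hat g|^2\le2\pi(\ell+1)\,|x|^2\ \max_{0\le j\le\ell}\ \operatorname*{ess\,sup}_\lambda\sum_{\xi\in\lambda+2\pi\mathbb Z}w(2^{-j}\xi)\,|\hat\psi(\xi)|^2.\tag{21}$$

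By (W-1)–(W-3), $|\hat\psi(\xi)|\le C\min(|\xi|^M,|\xi|^{-\alpha})$. For $w(\xi)=|\xi|^{-2d}$, the supremum in (21) is finite, since $d\le M$ and $2d+2\alpha>1$. Thus $\Gamma$ is bounded.

If $w$ is the indicator of $\{|\xi|\notin[\eta,1/\eta]\}$, the supremum tends to zero with $\eta$, since $M\ge1$ and $\alpha>1$. Fix $\eta\in(0,1)$ such that the right side of (21) is at most $\pi|x|^2$. Then
$$x^\top\Gamma x\ge\eta^{2|d|}\int_{\eta\le|\xi|\le1/\eta}|\hat g(\xi)|^2d\xi\ge\pi\eta^{2|d|}|x|^2.$$
The diagonal of $\Gamma$ takes finitely many positive values, so $R_\infty$ is also bounded above and below. Its diagonal entries equal one, and the first assertion follows.

For $0\le u\le j\le\ell$ and $0\le v<2^u$, a change of variable and periodization in (3) give
$$\Gamma_{(j,k),(j-u,2^uk'+v)}=2^{2jd}\int_{-\pi}^\pi e^{i\lambda(k-k')}D_u^{(v)}(\lambda)\,d\lambda.$$
Let $\Sigma^{(J)}$ be the covariance matrix of $(W_{J+j,k})_{0\le j\le\ell,\,k\in\mathbb Z}$. By (2), the matrix $\Sigma^{(J)}/(f^*(0)2^{2Jd})-\Gamma$ consists of finitely many Toeplitz blocks, indexed by $(j,u,v)$, and their transposes. The symbols of these blocks are uniformly $O(2^{-\beta J})$. The norm of a Toeplitz matrix is at most $2\pi$ times the supremum of the modulus of its symbol, so this difference has norm $O(2^{-\beta J})$. The same bound holds for its diagonal entries. Normalizing both matrices by their diagonals gives the second assertion. ∎

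**Lemma 11.** *The estimators $S^{\rm CL}$, $S^{\rm MAD}$ and $S^{\rm CR}$ satisfy (S-1) and (S-2) with $\nu_0=5$.*

*Proof of Lemma 11.* Up to its normalizing constant, each of the first two statistics lies between the smallest and the largest of the $|Z_i|$. The third lies between the smallest and the largest of the $|Z_i-Z_k|$ with $i\ne k$, because $\lfloor\nu^2/4\rfloor>\nu$ for $\nu\ge5$. Since $\log|Z_1|$ has moments of all orders, $\mathbb E|\log S_\nu(Z)|^p=O(\nu^2)$. This proves (S-2).

For CL, (S-1) follows from the Chernoff bound for the $\chi^2$ distribution. For MAD and CR, let $\eta$ be the uniform distance between the empirical c.d.f. of $Z$ and $\Phi$. The empirical measure of any interval differs from its Gaussian measure by at most $2\eta$. The empirical c.d.f. of the $|Z_i|$ is therefore within $2\eta$ of $2\Phi(x)-1$ on $[0,\infty)$. Replacing the two factors of the product empirical measure one at a time shows that the empirical c.d.f. of the $\nu^2$ distances is within $4\eta$ of $2\Phi(x/\sqrt2)-1$.

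These two limits have continuous positive derivatives at their quantiles of order $1/2$ and $1/4$, respectively. The relative ranks used by the estimators differ from these orders by at most $1/\nu$. Hence there is a constant $C$ such that $|\log S_\nu(Z)|\le C(\eta+1/\nu)$ whenever the right side is at most one.

For $2C/\nu\le t\le1$, the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\eta>x)\le2e^{-2\nu x^2}$, see [16], gives
$$\mathbb P(|\log S_\nu(Z)|>t)\le\mathbb P\big(\eta>t/(2C)\big)\le2e^{-\nu t^2/(2C^2)}.$$
For $t<2C/\nu$, we have $\nu t^2\le4C^2$, so (S-1) holds once $B$ is large enough. ∎

## References

[1] P. Abry and D. Veitch. Wavelet analysis of long-range-dependent traffic. *IEEE Trans. Inform. Theory*, 44:2–15, 1998.

[2] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131:528–552, 2005.

[3] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180:225–234, 1982.

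[4] H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 20:151–173, 1976.

[5] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280:643–689, 2015.

[6] M. Christandl, R. König, and R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.*, 102:020504, 2009.

[7] J.-F. Coeurjolly. Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. *Ann. Statist.*, 36:1404–1434, 2008.

[8] L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[9] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[10] L. Giraitis, P. M. Robinson, and A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.*, 18:49–60, 1997.

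[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

[13] A. Klein, L. J. Landau, and D. S. Shucker. Decoupling inequalities for stationary Gaussian processes. *Ann. Probab.*, 10:702–708, 1982.

[14] O. Kouamo, C. Lévy-Leduc, and E. Moulines. Central limit theorem for the robust log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. arXiv:1011.4370.

[15] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

[17] E. Moulines, F. Roueff, and M. S. Taqqu. On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. *J. Time Ser. Anal.*, 28:155–187, 2007.

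[18] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[19] P. J. Rousseeuw and C. Croux. Alternatives to the median absolute deviation. *J. Amer. Statist. Assoc.*, 88:1273–1283, 1993.

[20] D. Veitch and P. Abry. A wavelet-based joint estimator of the parameters of long-range dependence. *IEEE Trans. Inform. Theory*, 45:878–897, 1999.

[21] M. Weber. A general decoupling inequality for finite Gaussian vectors. arXiv:2504.17940.
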